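\documentclass[12pt]{amsart}
\usepackage{amssymb,fullpage,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\cc}{\mathbf c}
\newcommand{\tup}{\mathbf p}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\hh}{\mathsf h}
\newcommand{\HH}{\mathsf H}
\newcommand{\mm}{\operatorname{M}}
\newcommand{\capa}{\mathbf{cap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}
\title[Quiver capacity and entropy rates]{The capacity of quiver representations over amenable groups and the Anantharam-Jog-Nair inequality for entropy rates}
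\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chindris and Derksen expressed the best constant in the Anantharam-Jog-Nair inequality through the capacity of a quiver representation. We study this inequality for independent stationary random fields, of finite variance and finite entropy rate, on a countable amenable group. The linear maps are replaced by absolutely summable filters.

We show that the best constant is $-\frac12\log\capa$, where the capacity is formed with Fuglede-Kadison determinants. For finitely supported integer filters, the constant is finite exactly when the representation is semi-stable. We prove that extremizers exist if and only if gaussian extremizers do, and we characterize the latter by a Kempf-Ness theorem. When extremizers exist and the semi-stability inequalities supported at a single source are strict, we find all of them: they are the sums of a gaussian extremizer and independent fields of zero Kolmogorov-Sinai entropy. In particular, we determine the cases of equality in Shannon's entropy power inequality for such fields.
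\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation}
The Anantharam-Jog-Nair (AJN) inequality \cite{AJN} contains both the entropic Brascamp-Lieb inequality \cite{CC} and the entropy power inequality. It raises three basic questions. What is the best constant, and when is it finite? When is it attained? What are the extremizers? For finite-dimensional random vectors these are treated in \cite{AJN, ACZ}, and by quiver invariant theory in the paper of Chindris and Derksen \cite{CD2}, which is our starting point.

Shannon \cite{Sha} formulated the entropy power inequality, as well as his formula for the entropy gain of a linear filter, for stationary processes. Our goal is to study the three questions in that setting.

Let $\Gamma$ be a countable amenable group with identity $e$; the reader may think of $\Gamma=\ZZ$. Fix non-empty finite sets $F_\nu\subseteq\Gamma$ with $|F_\nu s\,\triangle\,F_\nu|/|F_\nu|\to0$ for all $s\in\Gamma$. A \emph{field} in $\RR^d$ is a family $X=(X(\gamma))_{\gamma\in\Gamma}$ of random vectors whose law is invariant under left translations and which satisfies $\|X\|^2:=\E|X(e)|^2<\infty$. We do not assume ergodicity. The \emph{entropy rate} of $X$ is
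\begin{equation}\label{rate}
\hh(X):=\lim_{\nu\to\infty}\frac{h(X_{F_\nu})}{|F_\nu|}=\inf_{E}\frac{h(X_E)}{|E|}\in[-\infty,\infty),
\end{equation}
where $h$ is differential entropy and $X_E$ is the restriction of $X$ to a non-empty finite set $E$. (The second equality is a standard consequence of Shearer's inequality.) For discrete fields, we write $H$ and $\HH$ for Shannon entropy and its rate.

A \emph{filter} is a summable function $A:\Gamma\to\RR^{n\times d}$, acting by $(AX)(\gamma)=\sum_sA(s)X(\gamma s)$. An \emph{AJN-datum over $\Gamma$} is a triple $(\A,\cc,\tup)$. Here $\A=(A_{ij})_{i\in[k],j\in[m]}$ is a tuple of filters of sizes $n_j\times d_i$, and $\cc=(c_i)$ and $\tup=(p_j)$ are tuples of positive real numbers with
$$
\sum_{i=1}^kc_id_i=\sum_{j=1}^mp_jn_j.
$$
We call $X=(X_1,\ldots,X_k)$ \emph{admissible} if the $X_i$ are independent fields in $\RR^{d_i}$ with finite entropy rates. Put $A_jX=\sum_iA_{ij}X_i$ and
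$$
\delta(X):=\sum_{j=1}^mp_j\hh(A_jX)-\sum_{i=1}^kc_i\hh(X_i).
$$
The \emph{AJN-constant} $\mm(\A,\cc,\tup):=-\inf_X\delta(X)$ is the smallest $C$ such that
$$
\sum_{i=1}^kc_i\hh(X_i)\leq\sum_{j=1}^mp_j\hh(A_jX)+C
$$
for all admissible $X$. The datum is \emph{feasible} if this constant is finite. In that case, an admissible $X$ that attains it is an \emph{extremizer}.

The finite-dimensional theory does not simply pass to the limit. For example, Theorem \ref{main} gives the sharp inequality
$$
\hh(X_1+X_2)+\hh(X_1+AX_2)\geq\hh(X_1)+\hh(X_2)+\int_{\TT}\log\big(1+|\widehat A(\theta)|\big)\,d\theta
$$
for a scalar filter $A$ on $\ZZ$. If $A$ is the shift, the integral is $\log2$. But the finite sections of the shift are nilpotent, and the corresponding finite-dimensional constants all vanish by \cite[Theorem 1(4)]{CD2}. Moreover, equality of entropy rates only means that the finite-dimensional deficits are $o(|F_\nu|)$. This leaves room for non-Gaussian extremizers that have no finite-dimensional counterpart.

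\subsection{Our results}
We regard $\A$ as a representation of the complete bipartite quiver, with the real Hilbert space $\ell^2(\Gamma)^{d_i}$ at the $i$-th source and $\ell^2(\Gamma)^{n_j}$ at the $j$-th sink. We recall the terminology needed for the main result; details are in Section \ref{background}.

Let $\N$ denote the bounded operators between such spaces that commute with left translations. The trace of a square $T\in\N$ is $\tau(T)=\tr T(e,e)$, and $L^1$, $L^2$ are the associated non-commutative Lebesgue spaces. The \emph{Fuglede-Kadison determinant} \cite{FK} of a positive $T\in L^1$ is $\Delta(T)=\exp\tau(\log T)\in[0,\infty)$. For $\Gamma=\ZZ^r$, these operators are matrix functions $\widehat T$ on the torus $\TT^r$ with $\widehat T(-\theta)=\overline{\widehat T(\theta)}$, and $\log\Delta(T)=\int\log\det\widehat T(\theta)\,d\theta$ for the Haar probability measure.

For a tuple $\Sigma=(\Sigma_1,\ldots,\Sigma_k)$ of positive elements of $L^1$, of sizes $d_i\times d_i$, set
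$$
\Lambda_j=\Lambda_j(\Sigma):=\sum_{i=1}^kA_{ij}\Sigma_iA_{ij}^*.
$$
We call $\Sigma$ \emph{regular} if all $\Sigma_i$ are bounded with bounded inverses. The \emph{capacity} of the datum is
$$
\capa(\A,\cc,\tup):=\inf\left\{\frac{\prod_{j}\Delta(\Lambda_j)^{p_j}}{\prod_{i}\Delta(\Sigma_i)^{c_i}}\;\middle|\;\Sigma\text{ regular}\right\}.
$$
The capacity of a tuple of complex matrices is defined by the same formula, with ordinary determinants and Hermitian positive definite $\Sigma_i$.

We call $\Sigma$ \emph{non-degenerate} if all $\Delta(\Sigma_i)$ and $\Delta(\Lambda_j)$ are positive. Then the operators $B_{ij}:=\Lambda_j^{-1/2}A_{ij}\Sigma_i^{1/2}$ are bounded and $\sum_iB_{ij}B_{ij}^*=1$. We call such a $\Sigma$ a \emph{geometric scaling} if, in addition,
\begin{equation}\label{geometric}
\sum_{j=1}^mp_jB_{ij}^*B_{ij}=c_i,\quad\forall i\in[k].
\end{equation}
A \emph{gaussian extremizer} is an extremizer made of centered Gaussian fields with covariances in $L^1$.

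A \emph{submodule} of $\ell^2(\Gamma)^d$ is a closed translation-invariant subspace $K$. Its dimension $\dim_\Gamma K$ is the trace of the projection onto it. The datum is \emph{semi-stable} if
\begin{equation}\label{semistable}
\sum_{i=1}^kc_i\dim_\Gamma K_i\leq\sum_{j=1}^mp_j\dim_\Gamma\overline{\textstyle\sum_iA_{ij}K_i}
\end{equation}
for all submodules $K_i\subseteq\ell^2(\Gamma)^{d_i}$. A non-zero submodule $K$ at a single source $i$ is \emph{critical} if $c_i\dim_\Gamma K=\sum_jp_j\dim_\Gamma\overline{A_{ij}K}$. It is of \emph{H\"older type} if, moreover, each $A_{ij}$ is either zero or injective on $K$.

Finally, a \emph{factor} of a field is a translation-invariant sub-$\sigma$-algebra of the one that the field generates. A factor or a field has \emph{zero entropy} if its Kolmogorov-Sinai entropy vanishes, \emph{i.e.}, if the translates of every finite-valued random variable measurable with respect to it form a field with $\HH=0$.

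\begin{theorem}\label{main}
Let $(\A,\cc,\tup)$ be an AJN-datum over a countable amenable group $\Gamma$.
\begin{enumerate}
\item (\textbf{Capacity formula}) We have $\mm(\A,\cc,\tup)=-\frac12\log\capa(\A,\cc,\tup)$. If $\Gamma=\ZZ^r$, then
$$
\mm(\A,\cc,\tup)=-\frac12\int_{\TT^r}\log\capa(\widehat\A(\theta),\cc,\tup)\,d\theta.
$$

\item (\textbf{Feasibility}) A feasible datum is semi-stable. Conversely, if the filters are finitely supported with integer coefficients and the datum is semi-stable, then $\mm(\A,\cc,\tup)\leq0$.
\smallskip

\item (\textbf{Extremizers: existence}) An extremizer exists if and only if a gaussian extremizer exists. The covariances of the gaussian extremizers are exactly the geometric scalings.
\smallskip

\item (\textbf{Extremizers: structure})
\begin{enumerate}[(a)]
\item Assume that there is no critical submodule of H\"older type. If $X$ is an extremizer, then each $X_i$ is Gaussian conditionally on a zero-entropy factor of $X_i$.

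\item Assume that there is no critical submodule. Then the extremizers are exactly the tuples
$$
(G_1+N_1,\ldots,G_k+N_k),
$$
where $(G_1,\ldots,G_k)$ is a gaussian extremizer, the $N_i$ are fields of zero entropy, and all $2k$ fields are independent.
\end{enumerate}
\end{enumerate}
\end{theorem}

The simplest case of part (4) is the following. We have not found its equality statement in the literature, even for $\Gamma=\ZZ$ and $d=1$.

\begin{corollary}\label{epi}
Let $X_1,X_2$ be independent fields in $\RR^d$ with finite entropy rates. Then
$$
e^{2\hh(X_1+X_2)/d}\geq e^{2\hh(X_1)/d}+e^{2\hh(X_2)/d}.
$$
Equality holds if and only if $X_i=G_i+N_i$, where $G_1,G_2$ are Gaussian fields with proportional covariances, $N_1,N_2$ have zero entropy, and the four fields are independent.
\end{corollary}

A zero-entropy process can have a flat spectrum, as the Rudin-Shapiro process does. Thus extremal processes need not be Gaussian, and their spectral densities need not be proportional.

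For finitely supported filters on $\ZZ^r$, it is enough to look at a single frequency. In the next statement, (semi-)stability has its usual meaning \cite{Kin} for complex representations and the weight $(\cc,-\tup)$.

\begin{corollary}\label{lattice}
Let $\Gamma=\ZZ^r$. Assume that the filters are finitely supported and the exponents are integers.
\begin{enumerate}
\item The datum is feasible if and only if $\widehat\A(\theta)$ is semi-stable for some $\theta$.
\item If $\widehat\A(\theta)$ is stable for some $\theta$, then extremizers exist. If also $k\geq2$, they are the tuples described in Theorem \ref{main}(4b).
\end{enumerate}
\end{corollary}

For the trivial group, the results on the constant and on the extremizers go back to \cite{AJN, ACZ, CD2}, and in the Brascamp-Lieb case to \cite{BCCT, CC, Val, CD1}. Fuglede-Kadison determinants occur as entropies in \cite{LT, Aus}. A different link between them and the capacity of a finite-dimensional operator was found in \cite{MS}. For $k=m=1$, part (2) contains the known bound $\Delta(AA^*)\geq1$ for injective square matrices over $\ZZ\Gamma$ (see \cite[Chapter 13]{Luc}).

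Our proofs use the heat flow method of Stam \cite{Sta}, run with colored noise. The existence proof replaces compactness by a penalization and the Gaussian case of Ball's inequality (see \cite{BCCT}). The structure theorem combines a Darmois-Skitovich type argument on conditional cumulants with a limit of infinite noise. What survives in that limit has zero entropy, in the spirit of Furstenberg's work on filtering \cite{Fur}.

\section{The capacity of quiver data over an amenable group}\label{background}

\subsection{Determinants and entropy rates}
The elements of $L^2$ are the translation-invariant kernels with square-summable rows, and the positive elements of $L^1$ are the products $SS^*$ with $S\in L^2$. Products, inverses and polar decompositions are taken among the operators affiliated with $\N$ (see \cite[Chapter 8]{Luc}). A positive $T$ with $\Delta(T)>0$ is invertible there. The \emph{rank} of an affiliated operator is the dimension of the closure of its range, and it is unchanged by invertible factors.

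The determinant is monotone. It is also multiplicative \cite[Section 2]{HS}, so that $\Delta(STS^*)=\Delta(SS^*)\Delta(T)$ for square $S\in L^2$ and positive $T\in\N$.

For $t>0$, the function $T\mapsto\log\Delta(T+t)$ is $t^{-1}$-Lipschitz on the positive cone of $L^1$, and it decreases to $\log\Delta(T)$ as $t\downarrow0$. Hence $\Delta$ is upper semicontinuous. Furthermore,
$$
\log\Delta(T_0+T+t)-\log\Delta(T_0+T)=\int_0^t\tau\big((T_0+T+s)^{-1}\big)ds\leq\log\Delta(T_0+t)-\log\Delta(T_0)
$$
whenever $\Delta(T_0)>0$. The convergence is then uniform in $T\geq0$, and so
\begin{equation}\label{det-cont}
T\mapsto\log\Delta(T_0+T)\text{ is continuous on the positive cone of }L^1\text{ if }\Delta(T_0)>0.
\end{equation}

We will twice use the following observation, which underlies Elek's formula for $\dim_\Gamma$ \cite{Ele}. Let $V\subseteq\ell^2(\Gamma)^d$ be finite-dimensional. Let $P_F$ be the projection onto $\sum_{\gamma\in F}\gamma V$, and let $P$ be the projection onto the closed span of all translates of $V$. Then
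\begin{equation}\label{folner}
\frac1{|F_\nu|}\sum_{\gamma\in F_\nu}\tr P_{F_\nu}(\gamma,\gamma)\longrightarrow\tau(P).
\end{equation}
Indeed, each term is at most $\tau(P)$. For a finite set $E$, all but $o(|F_\nu|)$ of the $\gamma\in F_\nu$ satisfy $\gamma E\subseteq F_\nu$. For these the term is at least $\tr P_E(e,e)$, which tends to $\tau(P)$ as $E\uparrow\Gamma$.

A \emph{white noise} is a field of independent standard Gaussian vectors. It is always taken independent of the fields already present. If $Z$ is a white noise and $S\in L^2$, then $SZ$ is a centered Gaussian field with covariance $SS^*$.

\begin{lemma}\label{basic}
Let $U$ and $W$ be independent fields in $\RR^d$.
\begin{enumerate}[(a)]
\item The entropy rate is upper semicontinuous under mean square convergence of fields. Moreover, $\hh(U+W)\geq\hh(U)$, and $\hh(U+tW)\to\hh(U)$ as $t\to0$.
\item A Gaussian field $G$ with covariance $\Sigma\in L^1$ has $2\hh(G)=\log\Delta(\Sigma)+d\log(2\pi e)$.
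\item If $W$ has zero entropy, then $\hh(U+W)=\hh(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $h(X_E)$ is upper semicontinuous, because relative entropy with respect to a Gaussian measure is lower semicontinuous. Hence so is the infimum \eqref{rate}. Adding an independent vector does not decrease differential entropy. The last claim follows from the first two.

(b) Let $Z$ be a white noise and $t>0$. If $\Sigma$ is bounded, then the block of $\Sigma$ indexed by $F_\nu\times(\Gamma\setminus F_\nu)$ has squared Hilbert-Schmidt norm $o(|F_\nu|)$. Therefore the compressions $\Sigma_{F_\nu}$ satisfy $\tr(\Sigma_{F_\nu}^q)/|F_\nu|\to\tau(\Sigma^q)$ for all $q$. By polynomial approximation,
$$
2\hh(G+\sqrt tZ)=\log\Delta(\Sigma+t)+d\log(2\pi e).
$$
Both sides are $t^{-1}$-Lipschitz in $\Sigma\in L^1$, so this also holds for unbounded $\Sigma$. Now let $t\to0$.

(c) Let $V$ be a random vector in $\RR^q$ with an independent Gaussian summand of covariance $t$, and let $f$ be its density. Then $\nabla^2(-\log f)\leq t^{-1}$ and $\E|\nabla\log f(V)|^2\leq q/t$. So for any square-integrable $D$, not necessarily independent of $V$,
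$$
h(V+D)\leq-\E\log f(V+D)\leq h(V)+\sqrt{q/t}\,(\E|D|^2)^{1/2}+\E|D|^2/(2t)
$$
(compare to \cite{PW}). Quantize $W$ coordinatewise to a finite-valued field $W'$ with $\|W-W'\|\leq\eta$. Since $\HH(W')=0$, we have $\hh(U+W'+\sqrt tZ)\leq\hh(U+\sqrt tZ)$. Consequently,
$$
\hh(U+W)\leq\hh(U+W+\sqrt tZ)\leq\hh(U+\sqrt tZ)+\eta\sqrt{d/t}+\eta^2/(2t).
$$
Let $\eta\to0$ and then $t\to0$.
\end{proof}

The next lemma is de Bruijn's identity for a noise whose covariance may be unbounded and may have an unbounded inverse.

\begin{lemma}\label{debruijn}
Let $U$ be a field in $\RR^n$, let $Z$ be a white noise in $\RR^d$, and let $S\in L^2$ be of size $n\times d$ with $\Delta(SS^*)>0$. Put $U^t=U+\sqrt t\,SZ$. Then, for $0<s<t$,
$$
\hh(U^t)-\hh(U^s)=\int_s^t\big\|\E[Z\mid U^u]\big\|^2\,\frac{du}{2u}.
$$
\end{lemma}

\begin{proof}
Let $F=F_\nu$. By Lemma \ref{basic}(b) and \eqref{rate}, the Gaussian vector $(SZ)_F$ is non-degenerate. The classical de Bruijn identity and Gaussian integration by parts give
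\begin{equation}\label{finite-db}
2u\frac d{du}h(U^u_F)=\sum_{\gamma\in\Gamma}\E\big|\E[Z(\gamma)\mid U^u_F]\big|^2.
\end{equation}
Let $P_F$ be the projection onto the span of the rows of $S$ indexed by $F$. It has rank $n|F|$. Since $\E[Z\mid U^u_F]=\E[P_FZ\mid U^u_F]$, the term of index $\gamma$ is at most $\tr P_F(\gamma,\gamma)$. In particular, the sum is at most $n|F|$.

The closed span of all rows of $S$ has dimension $n$, because $SS^*$ is invertible. By \eqref{folner}, the terms with $\gamma\notin F$ therefore add up to $o(|F|)$. Each term with $\gamma\in F$ is at most $\|\E[Z\mid U^u]\|^2$. If $\gamma E\subseteq F$, the term is at least $\E|\E[Z(e)\mid U^u_E]|^2$, which tends to the same number as $E\uparrow\Gamma$ by martingale convergence. Divide \eqref{finite-db} by $2u|F|$, integrate, and use bounded convergence.
\end{proof}

\subsection{Geometric scalings}\label{flow}
Let $\Sigma$ be non-degenerate and let $X$ be admissible. The following notation will be used for the rest of the paper.

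Let $Z=(Z_1,\ldots,Z_k)$ be a white noise, $S=\bigoplus_i\Sigma_i^{1/2}$, and
$$
G=SZ,\qquad X^t=X+\sqrt t\,G.
$$
Let $Q_i$ be the projection of $\mathcal H:=\bigoplus_i\ell^2(\Gamma)^{d_i}$ onto its $i$-th summand. Put $B_j=[B_{1j}\ \cdots\ B_{kj}]$ and $P_j=B_j^*B_j$. Then $A_jS=\Lambda_j^{1/2}B_j$ is a polar decomposition, and $P_j$ is the projection onto the closed span of the rows of $A_jS$.

The field $\E[Z\mid X^t]$ has independent centered components $\E[Z_i\mid X_i^t]$. Their covariances $J_i^t$ belong to $\N$ and satisfy $0\leq J_i^t\leq1$. Since $(1-P_j)Z$ is independent of $A_jX^t$, we have $\E[Z\mid A_jX^t]=\E[P_jZ\mid A_jX^t]$. Set
$$
\varepsilon_j(t):=\big\|\E[P_jZ\mid X^t]-\E[P_jZ\mid A_jX^t]\big\|^2\geq0.
$$
Lemma \ref{debruijn} and the Pythagorean theorem give, for almost every $t>0$,
\begin{equation}\label{derivatives}
2t\frac d{dt}\hh(X_i^t)=\tau(J_i^t),\qquad
2t\frac d{dt}\hh(A_jX^t)=\sum_i\tau(B_{ij}^*B_{ij}J_i^t)-\varepsilon_j(t).
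\end{equation}
These formulas do not involve the exponents.

\begin{theorem}\label{deficit}
If $\Sigma$ is a geometric scaling, then every admissible $X$ satisfies
$$
\delta(X)=\delta(G)+\sum_{j=1}^mp_j\int_0^\infty\varepsilon_j(t)\,\frac{dt}{2t}.
$$
In particular, $G$ is a gaussian extremizer.
\end{theorem}

\begin{proof}
By \eqref{geometric} and \eqref{derivatives}, $2t\frac d{dt}\delta(X^t)=-\sum_jp_j\varepsilon_j(t)$. By Lemma \ref{basic}(a), $\delta(X^t)\to\delta(X)$ as $t\to0$. Since $\delta$ is invariant under scalar multiplication, the same lemma gives $\delta(X^t)=\delta(G+X/\sqrt t)\to\delta(G)$ as $t\to\infty$.
\end{proof}

\subsection{The capacity and the AJN-constant}
A geometric scaling need not exist. It has a regularized substitute that always exists, and this leads to the following result. We write $G_\Sigma$ for a tuple of independent centered Gaussian fields with covariances $\Sigma_i$.

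\begin{theorem}\label{penalized}
Let $\cc$ and $\tup$ be arbitrary tuples of positive numbers, with no relation between them. For every admissible $X$ and every $\epsilon>0$,
$$
2\delta(X)+\epsilon\sum_ic_i\|X_i\|^2\geq\inf_{\Sigma\text{ regular}}\Big(2\delta(G_\Sigma)+\epsilon\sum_ic_i\tau(\Sigma_i)\Big).
$$
\end{theorem}

\begin{proof}
Fix $\eta>0$. On tuples of positive elements of $\N$, consider the map
$$
\Psi(\Sigma)_i=\Big(\epsilon+c_i^{-1}\sum_jp_jA_{ij}^*\big(\eta+\Lambda_j(\Sigma)\big)^{-1}A_{ij}\Big)^{-1}.
$$
It preserves order, it is bounded above by $\epsilon^{-1}$, and it is strongly continuous on bounded sets. Also, $\Psi(0)$ is regular. Hence the iterates of $0$ increase to a regular fixed point $\Sigma$.

Add a source $0$ of size $\sum_jn_j$, and let $A_{0j}$ be $\sqrt\eta$ times the $j$-th coordinate projection. Let $X_0$ be a white noise and $\Sigma_0=1$. We use the notation of Section \ref{flow} for this enlarged tuple of filters. Sums over $i$ below still run over $[k]$.

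The fixed point equation says that
\begin{equation}\label{subgeometric}
\sum_jp_jB_{ij}^*B_{ij}=c_i(1-\epsilon\Sigma_i),\quad\forall i\in[k].
\end{equation}
Put $b=\sum_jp_j\tau(B_{0j}^*B_{0j})$, $s_i=\tau(\Sigma_i)$ and $x_i=\|X_i\|^2>0$. Taking traces in \eqref{subgeometric} and in $B_jB_j^*=1$, we get
\begin{equation}\label{traces}
\sum_jp_jn_j-\sum_ic_id_i=b-\epsilon\sum_ic_is_i.
\end{equation}
A direct computation gives $J_0^t=t/(1+t)$. For $i\in[k]$, the Cauchy-Schwarz inequality gives
$$
\tau(\Sigma_iJ_i^t)=\big\|\E[G_i\mid X_i^t]\big\|^2\geq\frac{\big(\E\langle G_i(e),X_i^t(e)\rangle\big)^2}{\|X_i^t\|^2}=\frac{ts_i^2}{x_i+ts_i}.
$$
Let $D(t)=2\sum_jp_j\hh(A_jX^t)-2\sum_ic_i\hh(X_i^t)$, where $A_jX^t$ includes the contribution of the new source. By \eqref{derivatives} and \eqref{subgeometric},
$$
D'(t)\leq\frac b{1+t}-\epsilon\sum_i\frac{c_is_i^2}{x_i+ts_i}.
$$
The function $D$ is continuous at $0$ by Lemma \ref{basic}(a), so
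$$
D(t)\leq D(0)+b\log(1+t)-\epsilon\sum_ic_is_i\log(1+ts_i/x_i).
$$
On the other hand, Lemma \ref{basic}(a) and \eqref{traces} show that, as $t\to\infty$,
$$
D(t)\geq\Big(b-\epsilon\sum_ic_is_i\Big)\log t+2\delta(G_\Sigma)+o(1).
$$
Here $\delta$ refers to the original filters, and the inequality comes from dropping the new source at the sinks. Comparing the last two displays yields
$$
2\delta(G_\Sigma)\leq D(0)+\epsilon\sum_ic_is_i\log(x_i/s_i)\leq D(0)+\epsilon\sum_ic_i(x_i-s_i).
$$
Thus the infimum in the statement is at most $D(0)+\epsilon\sum_ic_ix_i$. Finally, $D(0)\to2\delta(X)$ as $\eta\to0$.
\end{proof}

\begin{corollary}\label{formula}
Theorem \ref{main}(1) holds.
\end{corollary}

\begin{proof}
By Lemma \ref{basic}(b), $\log\capa(\A,\cc,\tup)$ is the infimum of $2\delta(G_\Sigma)$ over regular $\Sigma$. Letting $\epsilon\to0$ in Theorem \ref{penalized} shows that this is also the infimum of $2\delta(X)$ over admissible $X$.

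Now let $\Gamma=\ZZ^r$. For a tuple $C$ of Hermitian positive definite matrices, let $f_\theta(C)$ be the logarithm of the ratio that defines the capacity of $\widehat\A(\theta)$. Then $2\delta(G_\Sigma)=\int f_\theta(\widehat\Sigma(\theta))\,d\theta$, which is at least $\int\inf_Cf_\theta(C)\,d\theta$.

For the reverse inequality, take a dense sequence $C^1,C^2,\ldots$. On a fundamental domain for $\theta\mapsto-\theta$, let $\widehat\Sigma(\theta)$ be the first of $C^1,\ldots,C^l$ that minimizes $f_\theta$, and extend by complex conjugation. This defines a regular $\Sigma$. The integrands are bounded above and decrease to $\inf_Cf_\theta(C)$ as $l\to\infty$, so monotone convergence applies.
\end{proof}

\subsection{Semi-stability and the positivity of the capacity}
We first need a discrete AJN inequality. It is close to results in \cite{CDKSY, LN}, and the proof is the usual induction on critical subspaces.

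\begin{lemma}\label{discrete}
Let $A_{ij}:V_i\to W_j$ be linear maps between finite-dimensional real vector spaces, and let $c_i,p_j\geq0$. Assume that $\sum_ic_i\dim K_i\leq\sum_jp_j\dim L_j$ for every subrepresentation $(K_i,L_j)$. Then independent discrete random vectors $X_i\in V_i$ of finite entropy satisfy
$$
\sum_ic_iH(X_i)\leq\sum_jp_jH(A_jX).
$$
\end{lemma}

\begin{proof}
We use induction on the total dimension, after discarding the vertices of dimension zero. The exponents that satisfy the hypothesis form a pointed polyhedral cone. So we may assume that $(\cc,\tup)$ spans an extreme ray.

Suppose that some proper non-zero subrepresentation $(K_i,L_j)$ gives equality. Then both it and the quotient satisfy the hypothesis. Let $\overline X_i=X_i\bmod K_i$. We have
$$
H(X_i)=H(\overline X_i)+H(X_i\mid\overline X),\qquad H(A_jX)\geq H(A_jX\bmod L_j)+H(A_jX\mid\overline X).
$$
Given $\overline X$, the $X_i$ are independent and lie in cosets of the $K_i$. Two applications of the induction hypothesis finish this case.

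Otherwise, since the ray is extreme, at most two exponents are non-zero. If $\cc=0$ there is nothing to prove. If not, the non-zero exponents are one $c_i$ and one $p_j$. The hypothesis then forces $A_{ij}$ to be injective and $c_i\leq p_j$. By independence, $H(A_jX)\geq H(X_i)$.
\end{proof}

\begin{theorem}\label{feasibility}
Every feasible datum is semi-stable. A semi-stable datum with finitely supported integer filters has $\mm(\A,\cc,\tup)\leq0$.
\end{theorem}

\begin{proof}
Let $R_i$ and $R_j'$ be the projections onto the submodules on the two sides of \eqref{semistable}. If $\Sigma_i=1+tR_i$, then $\Lambda_j\leq C(1+tR_j')$ with $C$ independent of $t$. If \eqref{semistable} fails, letting $t\to\infty$ shows that the capacity is zero. This proves the first claim.

Now let the datum be semi-stable, with finitely supported integer filters. Consider the finite-dimensional subrepresentations $U=(K_i,L_j)$ that consist of finitely supported functions on $\Gamma$. Put $\sigma(U)=\sum_ic_i\dim K_i-\sum_jp_j\dim L_j$, and let $\dim U$ be the total dimension.

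\smallskip
\noindent\textbf{Claim:} $\sigma(U)\leq0$ for every such $U$.

\smallskip
Suppose that $U$ is a counterexample of least dimension, and let $U_F=\sum_{\gamma\in F}\gamma U$. We have
$$
\sigma(U_F+\gamma U)=\sigma(U_F)+\sigma(U)-\sigma(U_F\cap\gamma U).
$$
By minimality, adding a translate either changes nothing or raises $\sigma$ by at least $\sigma(U)$. It raises the dimension by at most $\dim U$. Therefore
$$
\sigma(U_F)\geq\frac{\sigma(U)}{\dim U}\dim U_F.
$$
The functions in $U_{F_\nu}$ are supported in $F_\nu$ together with $o(|F_\nu|)$ further points. By \eqref{folner}, the dimension of $U_{F_\nu}$ at each vertex, divided by $|F_\nu|$, tends to the dimension of the submodule generated by $U$ at that vertex. These submodules are not all zero, so they violate \eqref{semistable}. This proves the claim.

\smallskip
Let $Y_i$ be independent fields with values in $\ZZ^{d_i}$. By the claim, Lemma \ref{discrete} applies to the truncations $1_{F_\nu}Y_i$. The function $A_j(1_{F_\nu}Y)$ differs from $1_{F_\nu}A_jY$ at only $o(|F_\nu|)$ sites, each of which carries bounded entropy. Hence
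\begin{equation}\label{discrete-rate}
\sum_ic_i\HH(Y_i)\leq\sum_jp_j\HH(A_jY).
\end{equation}
Given an admissible $X$, take $Y_i=\lfloor qX_i\rfloor$. Then $\HH(Y_i)\geq\hh(X_i)+d_i\log q$. Let $W$ be a field of independent uniform vectors in $[0,1)^{n_j}$, independent of $X$. Since $A_jY$ is integer-valued,
$$
\HH(A_jY)=\hh(A_jY+W)=n_j\log q+\hh\big(q^{-1}(A_jY+W)\big).
$$
As $q\to\infty$, the last field tends to $A_jX$ in mean square. The terms in $\log q$ cancel in \eqref{discrete-rate}, and Lemma \ref{basic}(a) gives $\delta(X)\geq0$.
\end{proof}

\begin{remark}
Semi-stability alone does not imply feasibility. Take $\Gamma=\ZZ$, $k=m=1$, and the scalar filter with symbol $\exp(-1/\sin^2\pi\theta)$, where $\theta\in\RR/\ZZ$. It is injective, but its determinant is zero. For general real filters, our only feasibility criterion is the positivity of the capacity.
\end{remark}

\section{Extremizable quiver data}

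\subsection{Existence of extremizers}
For positive operators $T,T'\in\N$ with bounded inverses, write
$$
T\nabla T'=\tfrac12(T+T'),\qquad T\,!\,T'=2(T^{-1}+T'^{-1})^{-1}
$$
for their arithmetic and harmonic means. After a congruence that makes $T=1$, one checks that
\begin{gather}
\Delta(T\nabla T')\,\Delta(T\,!\,T')=\Delta(T)\Delta(T'),\label{means-det}\\
T\nabla T'-T\,!\,T'=\tfrac12(T-T')(T+T')^{-1}(T-T').\notag
\end{gather}
The second identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{means-L1}
\|T-T'\|_1^2\leq2\,\tau(T+T')\,\tau(T\nabla T'-T\,!\,T').
\end{equation}
Means of tuples are taken componentwise. For a feasible datum and a tuple $\Sigma$ with all $\Delta(\Sigma_i)>0$, put
$$
\Phi(\Sigma):=2\delta(G_\Sigma)-\log\capa(\A,\cc,\tup).
$$
By Corollary \ref{formula}, $\Phi\geq0$. Also, $\Phi(s\Sigma)=\Phi(\Sigma)$ for $s>0$.

\begin{lemma}\label{ball}
For regular $\Sigma$ and $\Sigma'$, we have $\Phi(\Sigma\nabla\Sigma')+\Phi(\Sigma\,!\,\Sigma')\leq\Phi(\Sigma)+\Phi(\Sigma')$.
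\end{lemma}

\begin{proof}
Fix $j$ and $t>0$, and let $\Theta(\Sigma)=t+\Lambda_j(\Sigma)$. Then $\Theta(\Sigma\nabla\Sigma')=\Theta(\Sigma)\nabla\Theta(\Sigma')$. The formula
$$
\langle(T\,!\,T')v,v\rangle=2\min_{u+u'=v}\big(\langle Tu,u\rangle+\langle T'u',u'\rangle\big)
$$
shows that $\Theta(\Sigma\,!\,\Sigma')\leq\Theta(\Sigma)\,!\,\Theta(\Sigma')$. Apply \eqref{means-det} at all sinks and sources, and let $t\to0$.
\end{proof}

\begin{theorem}\label{existence}
If a datum has an extremizer, then it has a gaussian extremizer. The covariances of the gaussian extremizers are exactly the geometric scalings.
\end{theorem}

\begin{proof}
Let $X$ be an extremizer. Define
$$
R(\Sigma)=\sum_ic_i\big(\tau(\Sigma_i)-\log\Delta(\Sigma_i)\big),\qquad
r_l=\inf_{\Sigma\text{ regular}}\big(l\,\Phi(\Sigma)+R(\Sigma)\big).
$$
Since $x-\log x\geq x/2$, the $i$-th summand of $R$ is at least $c_i\tau(\Sigma_i)/2$.

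Apply Theorem \ref{penalized} with exponents $((1+1/l)\cc,\tup)$ and with $\epsilon=1/(l+1)$. Because $2\delta(X)=\log\capa(\A,\cc,\tup)$, the result is
$$
r_l\leq\sum_ic_i\big(\|X_i\|^2-2\hh(X_i)+d_i\log(2\pi e)\big).
$$
So the non-decreasing sequence $r_l$ has a finite limit $r_\infty$. Choose regular tuples $\Sigma^l$ with
$$
l\,\Phi(\Sigma^l)+R(\Sigma^l)\leq r_l+1/l.
$$
Then $\Phi(\Sigma^l)\to0$, the traces $\tau(\Sigma_i^l)$ are bounded, and the determinants $\Delta(\Sigma_i^l)$ are bounded away from zero.

Let $l'\geq l$, and test the infimum $r_l$ on both means of $\Sigma^l$ and $\Sigma^{l'}$. By Lemma \ref{ball} and \eqref{means-det},
$$
2r_l\leq2r_\infty+\frac2l-\sum_ic_i\,\tau\big(\Sigma_i^l\nabla\Sigma_i^{l'}-\Sigma_i^l\,!\,\Sigma_i^{l'}\big).
$$
By \eqref{means-L1}, the sequence $\Sigma^l$ is Cauchy in $L^1$. Let $\Sigma$ be its limit. Upper semicontinuity gives $\Delta(\Sigma_i)>0$ for all $i$.

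The determinant is not continuous on $L^1$, so we still have to show that $\Phi(\Sigma)=0$. Let $\Sigma'$ be regular and $s>0$. Lemma \ref{ball} and $\Phi\geq0$ give
$$
\Phi(\Sigma^l+s\Sigma')\leq\Phi(\Sigma^l)+\Phi(\Sigma').
$$
The capacity is positive, so $\Delta(\Lambda_j(\Sigma'))>0$ for all $j$. By \eqref{det-cont} we may let $l\to\infty$, and we obtain $\Phi(\Sigma+s\Sigma')\leq\Phi(\Sigma')$. As $s\downarrow0$, all the determinants converge, by monotonicity and upper semicontinuity. Thus $\Phi(\Sigma)\leq\Phi(\Sigma')$. Taking the infimum over $\Sigma'$ gives $\Phi(\Sigma)=0$, and $G_\Sigma$ is a gaussian extremizer.

\smallskip
Next, let $G_\Sigma$ be any gaussian extremizer. Since $\delta(G_\Sigma)$ is finite, $\Sigma$ is non-degenerate. Fix $i$ and a self-adjoint $T\in\N$, and replace $\Sigma_i$ by $\Sigma_i^{1/2}(1+sT)\Sigma_i^{1/2}$ for small real $s$. By multiplicativity of $\Delta$, this changes $\Phi$ by
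$$
\sum_jp_j\log\Delta(1+sB_{ij}TB_{ij}^*)-c_i\log\Delta(1+sT).
$$
The derivative at $s=0$ must vanish, \emph{i.e.}, $\tau\big(T(\sum_jp_jB_{ij}^*B_{ij}-c_i)\big)=0$. As $T$ is arbitrary, \eqref{geometric} follows. The converse is Theorem \ref{deficit}.
\end{proof}

\subsection{The structure of extremizers}
Let $X$ be an extremizer. By Theorem \ref{existence} there is a geometric scaling $\Sigma$, and we use the notation of Section \ref{flow}. Let
$$
\mathcal P=\{Q_1,\ldots,Q_k,P_1,\ldots,P_m\}.
$$
We begin by relating critical submodules to these projections.

\begin{lemma}\label{critical}
Suppose that a non-zero projection $R\leq Q_i$ in $\N$ commutes with every $P_j$. Then there is a critical submodule at the source $i$. If $P_jR\in\{0,R\}$ for all $j$, there is one of H\"older type.
\end{lemma}

\begin{proof}
Let $K$ be the closure of the range of $SR$, so that $\dim_\Gamma K=\tau(R)$. The dimension of $\overline{A_{ij}K}$ is the rank of $A_jSR=\Lambda_j^{1/2}B_jR$. This rank is $\tau(P_jR)$, because $(B_jR)^*(B_jR)=P_jR$ is a projection. By \eqref{geometric}, $\sum_jp_j\tau(P_jR)=c_i\tau(R)$, so $K$ is critical. Finally, $A_{ij}$ is zero on $K$ if $P_jR=0$, and it is injective on $K$ if $P_jR=R$.
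\end{proof}

We call $t>0$ \emph{good} if $\varepsilon_j(t)=0$ for all $j$. By Theorem \ref{deficit}, almost every $t$ is good. This is a condition on conditional means only. The next lemma turns it into conditional independence.

\begin{lemma}\label{split}
Let $t$ be good and $P\in\mathcal P$. For all $v\in\ran P$ and $w\in\ker P$, almost surely
$$
\E\big[e^{\langle v+w,Z\rangle}\mid X^t\big]=\E\big[e^{\langle v,Z\rangle}\mid X^t\big]\cdot\E\big[e^{\langle w,Z\rangle}\mid X^t\big].
$$
\end{lemma}

\begin{proof}
For $P=Q_i$ this follows from the independence of the sources. Let $P=P_j$, and let $\mu$ be the law of $X^t$. We view $A_j$ as a linear map on the space of configurations for which its defining series converge absolutely. This space has full measure and contains all bounded configurations.

For $u\in\mathcal H$, let $\widetilde u=\sqrt t\,Su$, which is a bounded configuration. Define $L_u>0$ by
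$$
L_u(X^t)=\E\big[e^{\langle u,Z\rangle-|u|^2/2}\mid X^t\big].
$$
By the Cameron-Martin formula, every bounded Borel function $f$ satisfies
\begin{equation}\label{CM}
\E f(X^t+\widetilde u)=\E\big[f(X^t)L_u(X^t)\big].
\end{equation}
In particular, translation by $\widetilde u$ preserves the $\mu$-null sets.

Let $\beta(X^t)=\E[\langle v,Z\rangle\mid X^t]$. The vector $v$ lies in the closed span of the rows of $P_j$, and $\varepsilon_j(t)=0$. Hence $\beta(x)$ is a function of $A_jx$ for $\mu$-almost every $x$.

Using a regular conditional distribution, we may assume that $s\mapsto L_{sv}(x)$ is smooth. The Cameron-Martin formula also gives
\begin{align*}
\E\big[f(X^t)\,\partial_sL_{sv}(X^t)\big]
&=\E\big[f(X^t+s\widetilde v)\langle v,Z\rangle\big]
=\E\big[f(X^t+s\widetilde v)\beta(X^t)\big]\\
&=\E\big[f(X^t)\,\beta(X^t-s\widetilde v)\,L_{sv}(X^t)\big].
\end{align*}
So for each $s$ we have $\partial_s\log L_{sv}(x)=\beta(x-s\widetilde v)$ almost everywhere, and this is a function of $A_jx$. Integrating over $s\in[0,1]$ by Riemann sums, we conclude that $L_v(x)$ is a function of $A_jx$ almost everywhere.

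The vector $w$ is orthogonal to the rows of $A_jS$, so $A_j\widetilde w=0$. It follows that $L_v(x+\widetilde w)=L_v(x)$ almost everywhere. By \eqref{CM},
\begin{align*}
\E\big[(fL_{v+w})(X^t)\big]&=\E f(X^t+\widetilde w+\widetilde v)=\E\big[f(X^t+\widetilde w)L_v(X^t)\big]\\
&=\E\big[(fL_v)(X^t+\widetilde w)\big]=\E\big[(fL_vL_w)(X^t)\big].
\end{align*}
Thus $L_{v+w}=L_vL_w$. Since $v\perp w$, this is the assertion.
\end{proof}

\begin{lemma}\label{posterior}
Let $t$ be good. If there is no critical submodule of H\"older type, then the conditional law of $X$ given $X^t$ is almost surely Gaussian. If there is no critical submodule, then the conditional covariance of $X_i$ is non-random and equals $t\,\Sigma_i^{1/2}(1-J_i^t)\Sigma_i^{1/2}$.
\end{lemma}

\begin{proof}
Let $\kappa_q(v_1,\ldots,v_q)$ be the joint cumulant of $\langle v_1,Z\rangle,\ldots,\langle v_q,Z\rangle$ conditionally on $X^t$. By H\"older's inequality, $\kappa_q$ is a bounded symmetric multilinear map from $\mathcal H^q$ to the integrable random variables.

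Let $P\in\mathcal P$. By continuity, Lemma \ref{split} holds simultaneously for all $v,w$ in given finite-dimensional subspaces. So $\kappa_q$ vanishes when each argument lies in $\ran P$ or in $\ker P$ and both kinds occur. Therefore, for $q\geq2$,
\begin{equation}\label{move}
\kappa_q(Pv_1,v_2,\ldots,v_q)=\kappa_q(Pv_1,Pv_2,\ldots,Pv_q)=\kappa_q(v_1,Pv_2,v_3,\ldots,v_q).
\end{equation}
In other words, $P$ can be moved from any argument to any other.

Let $q\geq3$ and $P,P'\in\mathcal P$. Moving the two projections to different arguments gives
$$
\kappa_q(PP'v_1,v_2,v_3,\ldots)=\kappa_q(v_1,Pv_2,P'v_3,\ldots)=\kappa_q(P'Pv_1,v_2,v_3,\ldots).
$$
The closed subspace $\mathcal Z=\{v\in\mathcal H\mid\kappa_q(v,\cdot,\ldots,\cdot)=0\}$ therefore contains the ranges of all commutators $PP'-P'P$. It is invariant under $\mathcal P$ by \eqref{move}. Hence the projections in $\mathcal P$ preserve $\mathcal Z^\perp$ and commute on it.

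If $\mathcal Z^\perp\neq0$, these projections have a common eigenvector. The projection $R$ onto the corresponding joint eigenspace of $\mathcal H$ belongs to $\N$. It satisfies $R\leq Q_i$ for some $i$, and $P_jR\in\{0,R\}$ for all $j$. By Lemma \ref{critical}, this contradicts the first hypothesis.

So all conditional cumulants of order at least three vanish. The entries of $X=X^t-\sqrt t\,SZ$ are given by countably many rows of $S$, and a Gaussian law is determined by its moments. This proves the first claim.

Now assume that there is no critical submodule, and fix $i$. Consider the closed span of the vectors $Tu$, where $u\in\ker Q_i$ and $T$ is a possibly empty product of elements of $\mathcal P$. Its orthogonal complement is a $\mathcal P$-invariant submodule of $\ran Q_i$, so it is zero by Lemma \ref{critical}. For $v\in\ran Q_i$, \eqref{move} gives
$$
\kappa_2(v,Q_iTu)=\kappa_2(v,Tu)=\kappa_2\big((1-Q_i)T^*v,u\big).
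$$
The left side is a function of $X_i^t$, and the right side is a function of $(X_{i'}^t)_{i'\neq i}$. These are independent, so the common value is non-random. By density, $\kappa_2$ is non-random. Its $i$-th block equals its expectation, which is $1-J_i^t$.
\end{proof}

It remains to let the noise tend to infinity.

\begin{theorem}\label{structure}
Let $X$ be an extremizer. If there is no critical submodule of H\"older type, then each $X_i$ is Gaussian conditionally on a zero-entropy factor $\G_i$ of $X_i$. If there is no critical submodule, then $X_i-\E[X_i\mid\G_i]$ is a Gaussian field that is independent of $\G_i$ and has covariance in $L^1$.
\end{theorem}

\begin{proof}
Fix $i$ and drop it from the notation. All $\sigma$-algebras are taken modulo null sets. Choose good times $t_1<t_2<\cdots$ tending to infinity. Realize the noisy fields together as $X^t=X+SW_t$, where $W$ is a family of independent standard Brownian motions indexed by $\Gamma\times[d]$ and independent of $X$. Put
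$$
\G^l=\sigma(X^{t_l},X^{t_{l+1}},\ldots),\qquad\G=\bigcap_l\G^l.
$$
The increments of $W$ after time $t_l$ are independent of $(X,X^{t_l})$. Therefore
\begin{equation}\label{markov}
\E[f(X)\mid\G^l]=\E[f(X)\mid X^{t_l}]
\end{equation}
for every integrable $f(X)$.

By reverse martingale convergence, the conditional characteristic functions, means and covariances of $X$ given $\G^l$ converge almost surely to those given $\G$. By Lemma \ref{posterior}, $X$ is Gaussian conditionally on $\G$.

The $\sigma$-algebra $\G$ is translation-invariant. It is contained in $\bigcap_t\sigma(X,(W_u)_{u\geq t})$. This intersection equals $\sigma(X)$, since $W$ is independent of $X$ and has trivial tail at infinity. So $\G$ is a factor of $X$. Applying \eqref{markov} to indicators of events in $\G$ shows that $\G$ is also a factor of every $X^{t_l}$.

\smallskip
\noindent\textbf{Claim:} $\G$ has zero entropy.

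\smallskip
Let $\xi$ be the field of translates of a finite-valued $\G$-measurable variable. Fix $t=t_l$ and $\eta>0$. Since $\xi(e)$ is a function of $X$ and also of $X^t$, there is a finite set $E\ni e$ with
$$
H(\xi(e)\mid X_E)\leq\eta\quad\text{and}\quad H(\xi(e)\mid X_E^t)\leq\eta.
$$
For $F=F_\nu$, it follows that
$$
H(\xi_F)\leq I(X_{FE};X^t_{FE})+2\eta|F|=h(X^t_{FE})-h(\sqrt t\,G_{FE})+2\eta|F|.
$$
The sets $F_\nu E$ differ from $F_\nu$ by $o(|F_\nu|)$ points, so they can be used in \eqref{rate}. Letting $\nu\to\infty$ and then $\eta\to0$, we get
$$
\HH(\xi)\leq\hh(X^t)-\hh(\sqrt t\,G)=\hh(G+X/\sqrt t)-\hh(G).
$$
By Lemma \ref{basic}(a), the right side tends to zero as $l\to\infty$. This proves the claim.

\smallskip
Finally, assume that there is no critical submodule. By Lemma \ref{posterior}, the conditional covariances given $\G^l$ are non-random elements of $L^1$. They increase with $l$ and their traces are at most $\|X\|^2$, so they converge in $L^1$. Thus the conditional law of $X-\E[X\mid\G]$ given $\G$ is a fixed centered Gaussian law with covariance in $L^1$.
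\end{proof}

\begin{remark}
Neither hypothesis can be dropped. For $k=m=1$ and $A_{11}=1$, every admissible field is an extremizer. For any datum with $k=1$, multiplying a gaussian extremizer by an independent scalar that takes two positive values gives an extremizer whose conditional covariance is random. Theorem \ref{main}(4a) gives only a necessary condition.
\end{remark}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorem \ref{main}]
Parts (1), (2) and (3) are Corollary \ref{formula}, Theorem \ref{feasibility} and Theorem \ref{existence}. Part (4a) is the first claim of Theorem \ref{structure}.

For (4b), let $X_i=G_i+N_i$, where the $2k$ fields are independent and the $N_i$ have zero entropy. Products and factors of zero-entropy systems have zero entropy, so each $A_jN$ has zero entropy. By Lemma \ref{basic}(c),
$$
\hh(X_i)=\hh(G_i)\quad\text{and}\quad\hh(A_jX)=\hh(A_jG).
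$$
Hence $X$ is an extremizer if and only if $(G_1,\ldots,G_k)$ is one. By Theorem \ref{structure}, every extremizer has such a decomposition, with $N_i=\E[X_i\mid\G_i]$ and with $G_i$ centered Gaussian of covariance in $L^1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{epi}]
Let $\lambda_i$ be proportional to $e^{2\hh(X_i)/d}$, with $\lambda_1+\lambda_2=1$. Consider the datum with $k=2$, $m=1$, $A_{i1}=\sqrt{\lambda_i}$, $c_i=\lambda_i$ and $p_1=1$. The tuple $(1,1)$ is a geometric scaling, so the AJN-constant is zero. The stated inequality is $\delta(X_1/\sqrt{\lambda_1},X_2/\sqrt{\lambda_2})\geq0$.

There is no critical submodule, because $\lambda_i<1$. For any geometric scaling we have $B_{i1}^*B_{i1}=\lambda_i$. The algebra $\N$ is finite, so $B_{i1}B_{i1}^*=\lambda_i$, which says that $\Sigma_i=\Lambda_1$. Thus $\Sigma_1=\Sigma_2$, and Theorem \ref{main}(4b) gives the necessity of the condition. Its sufficiency follows from Lemma \ref{basic}(c).
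\end{proof}

\begin{proof}[Proof of Corollary \ref{lattice}]
We use the following results of King \cite{Kin}. A semi-stable representation is detected by a polynomial semi-invariant whose weight is a positive multiple of the given one. Stability is Zariski open. A stable representation has a geometric scaling by Hermitian positive definite matrices. We also use that $\log|a|$ is integrable for every non-zero trigonometric polynomial $a$.

(1) If no $\widehat\A(\theta)$ is semi-stable, then all their capacities vanish, as in the proof of Theorem \ref{feasibility}. So the datum is not feasible, by Theorem \ref{main}(1).

Otherwise, let $f$ be a semi-invariant that is non-zero at some $\widehat\A(\theta)$, and let $q>0$ be the multiple in its weight. Scaling a complex representation $W$ to $B_{ij}=(t+\Lambda_j)^{-1/2}W_{ij}\Sigma_i^{1/2}$, with $t>0$, gives
$$
|f(W)|=|f(B)|\left(\frac{\prod_j\det(t+\Lambda_j)^{p_j}}{\prod_i\det(\Sigma_i)^{c_i}}\right)^{q/2}.
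$$
The $B_{ij}$ are contractions, so $|f(W)|\leq C\,\capa(W,\cc,\tup)^{q/2}$. Since $\log|f(\widehat\A(\theta))|$ is integrable, Theorem \ref{main}(1) shows that the datum is feasible.

(2) Here $\widehat\A(\theta)$ is stable outside a proper algebraic subset of the torus. The equations for a geometric scaling are semi-algebraic. By semi-algebraic choice \cite{BCR}, we can select solutions $\widehat\Sigma(\theta)$ semi-algebraically, normalized by $\sum_i\tr\widehat\Sigma_i(\theta)=1$.

Let $\phi$ be one of the positive functions $\det\widehat\Sigma_i$ or $\det\widehat\Lambda_j$. Being semi-algebraic, it satisfies an equation $a_0+a_1\phi+\cdots+a_l\phi^l=0$, whose coefficients are trigonometric polynomials with $a_0$ and $a_l$ not identically zero. Then $\phi\leq1+C/|a_l|$ and $1/\phi\leq1+C/|a_0|$, so $\log\phi$ is integrable.

Restrict $\widehat\Sigma$ to a fundamental domain for $\theta\mapsto-\theta$ and extend it by conjugation. The result is a geometric scaling over $\ZZ^r$, so extremizers exist.

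Finally, a submodule at a single source is given by a measurable family of complex subspaces $K(\theta)$, and dimensions are computed by integration. If $k\geq2$, stability makes the semi-stability inequality strict at almost every $\theta$ with $K(\theta)\neq0$. Hence there is no critical submodule, and Theorem \ref{main}(4b) applies.
\end{proof}

\end{document}
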